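# Learning Preference Automata with a Prescribed Preference Graph: A Dichotomy with Eight Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference deterministic finite automaton (PDFA) sorts words into temporal goals and ranks the goals by a partial order, its preference graph. We ask what can be learned from pairwise comparisons when the graph is known but the goals are not. We show that a PDFA with graph $P$ can be fitted to a sample in polynomial time if $P$ contains none of eight explicit posets. For every other $P$ the problem is NP-complete, even with no bound on the number of states. Unless $\mathsf P=\mathsf{NP}$, the same condition characterizes identification from polynomial time and data. We then classify the graphs for a user who never reports incomparability. Polynomial data suffice exactly for chains. Every other graph needs exponential data or cannot be identified at all, and we determine which.

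## 1 Introduction

A system that plans on behalf of a person needs to know how that person ranks its behaviors. A PDFA stores this ranking in two parts: an automaton that assigns each behavior to a temporal goal, and a partial order on the goals. Rahmani and Fu [15] learn both parts from comparisons answered by "preferred", "indifferent" or "incomparable".

The second part is often much easier to elicit than the first. In the garden example of [15], it is a diamond: a best outcome, a worst outcome, and two incomparable outcomes between them. A supervisor can say this without being able to write down an automaton. The algorithm of [15] has no use for such information. It creates one rank for each connected component of the reported indifferences, so it may return far more than four goals. This raises two questions.

1. For which graphs can a learner efficiently return a PDFA that has the given graph and agrees with the data?
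2. Once the graph is known, is the answer "incomparable" still needed?

**Related work.** Rahmani and Fu prove that fitting a PDFA with at most $k$ states is NP-complete, by reduction from the DFA problem [9]. With neither the size nor the graph restricted, fitting reduces to computing a transitive closure. Hsiung, Biswas and Chaudhuri [11] learn automata from preference and equivalence queries, but only for totally ordered ranks.

The first question leads to a finite constraint satisfaction problem. Bulatov [5] and Zhuk [17] proved that every such problem is polynomial or NP-complete. Their criterion is algebraic and is NP-complete to test in general [7], so it does not provide a description of the tractable posets. Explicit classifications are known for graphs [10] and, through recent work of Barsukov and Guzmán-Pro [2], for reflexive complete 2-edge-colored graphs. The latter is the closest in spirit to ours, but its relations are symmetric and it does not cover orders.

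Kompatscher and Pham [12] classify order constraints when the poset may be chosen freely. Pratt and Tiuryn [14] and Bova, Ganian and Szeider [3] prove hardness over particular fixed posets using weak inequalities, which samples do not contain. Their hard four-element poset is tractable in our setting. We know of no earlier answer to either question.

Our contributions are the following.

- We define *tame* posets, characterize them by eight forbidden subposets, and prove that fitting is NP-complete for every poset that is not tame (Section 3).
- We give a polynomial algorithm, based on 2-SAT, for all tame posets (Section 4). Neither half uses [5, 17].
- We characterize identification from polynomial time and data, and prove a trichotomy for learning without incomparability (Section 5).

Section 6 applies the results to familiar preferences, and Section 7 concludes.

## 2 Preliminaries

**Notations.** The alphabet $\Sigma$ is fixed and has at least two letters. Posets are finite, and subposets are induced. We write $x\parallel y$ if $x$ and $y$ are distinct and incomparable, and $x\lessdot y$ if $y$ covers $x$. The *width* is the largest size of an antichain. The ordinal sum $P\oplus P'$ places all of $P$ below all of $P'$. The disjoint union of chains with $m$ and $n$ elements is $\mathbf m+\mathbf n$.

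**Definition 1** (after [15]). For a poset $P$, a *$P$-PDFA* is a complete deterministic automaton $(Q,\Sigma,\delta,q_0)$, with all states reachable, together with a surjective ranking $\lambda:Q\to P$. We write $\lambda(w)$ for $\lambda(\delta(q_0,w))$. Two $P$-PDFAs are *equivalent* if they induce the same preorder on $\Sigma^*$, that is, if their rankings of words differ by an automorphism of $P$.

**Definition 2** ([15]). A *sample* is a finite set of comparisons $(w,w',b)$ with *answer* $b\in\{0,1,\perp\}$. A PDFA is *consistent* with the sample if each comparison satisfies $\lambda(w)=\lambda(w')$, $\lambda(w)>\lambda(w')$ or $\lambda(w)\parallel\lambda(w')$, respectively.

> **Decision Problem: Consistent PDFA with graph $P$ (CPDFA($P$))**
>
> *Input:* A sample $S$.
>
> *Output:* Yes if some $P$-PDFA is consistent with $S$, and No otherwise.

An *instance* is a finite set of constraints $x=y$, $x<y$ and $x\parallel y$ on variables. A *solution* is an assignment of elements of $P$ that satisfies them. A sample is an instance whose variables are words, and every instance becomes a sample when its variables are named by distinct words.

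**Lemma 1.** A sample is consistent with some $P$-PDFA if and only if it has a solution. The PDFA can be built from a solution in polynomial time.

*Proof.* A consistent ranking is a solution. Conversely, extend a solution to $|P|$ new words so that every rank is used. Take the prefix tree of all the words, send missing transitions to one extra absorbing state, and rank the remaining states arbitrarily. ∎

The *summands* of $P$ are the connected components of its incomparability graph, and $P$ is their ordinal sum. We call $P$ *connected* if it has one summand. Equivalently, no nonempty proper subset lies entirely below its complement. A summand is *big* if it has at least three elements, and *small* otherwise. Small summands are antichains.

By Dilworth's theorem, the incomparability graph of a connected poset of width two is bipartite. Its color classes are two chains, called the *sides*:
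$$A=\{a_1<\dots<a_p\},\qquad B=\{b_1<\dots<b_q\}.$$
A *rung* is a cover whose ends lie on different sides.

**Definition 3.** A *frame* is a connected poset of width two whose sides can be named so that every rung has the form $a_s\lessdot b_t$ with $t=2$ or $s=p-1$. We always use such a naming. A *star* is a frame $\mathbf 1+\mathbf n$ with $n\ge2$.

A poset is *tame* if it has width at most two and either

1. it has at most one big summand, and any such summand is a frame; or
2. it has exactly two big summands, and both are stars.

**Definition 4.** Let $Z$ be the poset on $\{1,\dots,5\}$ in which $i$ is below $j$ when $j\ge i+2$. Obtain $N$ from $\mathbf2+\mathbf2$, and $K$ from $\mathbf3+\mathbf3$, by placing the bottom of one chain below the top of the other. Let $T=\mathbf1+\mathbf2$. The eight *obstructions* are the three-element antichain and
$$Z,\quad K,\quad (\mathbf2+\mathbf2)\oplus T,\quad T\oplus(\mathbf2+\mathbf2),\quad N\oplus T,\quad T\oplus N,\quad T\oplus T\oplus T.$$

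## 3 Hardness of learning with a prescribed graph

We use three standard devices from constraint satisfaction; see [6].

*Constants.* Add to an instance a variable for each element of $P$, with all the constraints that hold between these elements. Any solution restricts to an automorphism on the new variables. Composing with its inverse gives a solution in which each new variable takes its own value. We may therefore use constants in instances.

*Definable sets.* A *gadget* is an instance with constants and some distinguished variables. The set of tuples that its solutions give to those variables is *definable*. If $X\subseteq P$ is definable, then CPDFA($X$) reduces to CPDFA($P$): attach the gadget to every variable. A union of consecutive summands is definable, by requiring a variable to lie above all earlier summands and below all later ones.

*Truth values.* Let $C$ be a summand with two sides. Call one side true and the other false. Paths of $2|C|$ and $2|C|+1$ incomparability constraints in $C$ define "same side" and "opposite sides". If each distinguished variable of a gadget is confined to such a summand, the gadget *expresses* the Boolean relation formed by the truth values that occur. Negation and both truth constants are expressible. Expressible relations are closed under existential quantification, and under conjunction, since disjoint gadgets can be linked by "same side".

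Lemma 2 below isolates rungs. Lemma 3 handles a summand that is not a frame, and Lemma 4 handles the interaction of several frames.

**Lemma 2.** Let $C$ be connected and of width two.

1. If $a_s\lessdot b_t$, then $s<p$, $t>1$, and $a_s\parallel b_{t-1}\parallel a_{s+1}\parallel b_t$. The same holds with the sides exchanged.
2. List the rungs in order of *weight*, the sum of the indices of their ends. Every nonempty block of consecutive rungs is the set of all rungs of a connected definable subposet.

*Proof.* (1) If $t=1$, then $a_1$ is a least element. If $s=p$, then $b_q$ is a greatest element. Both contradict connectedness.

Since $a_s\lessdot b_t$, we have $a_s\not<b_{t-1}$ and $a_{s+1}\not<b_t$, hence also $a_{s+1}\not<b_{t-1}$. If $b_{t-1}<a_{s+1}$, then $\{a_1,\dots,a_s,b_1,\dots,b_{t-1}\}$ lies below its complement. So $b_{t-1}\not<a_{s+1}$, which also excludes $b_{t-1}<a_s$ and $b_t<a_{s+1}$.

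(2) Let $a_s\lessdot b_t$ be the first rung, exchanging the sides if necessary. Consider the definable set
$$X=\{x: x\parallel y\text{ for some }y>a_s\}.$$
The elements above $a_s$ are the $a_i$ with $i>s$ and the $b_j$ with $j\ge t$. We claim that $X=\{x:x\not<a_{s+1}\}$.

An element below $a_{s+1}$ is comparable with every element above $a_s$, so it is not in $X$. For $i>s$, part (1) gives $a_i\not<b_t$. Either $a_i\parallel b_t$, or $a_i>b_t$ and $a_i$ is incomparable with some $b_j$ with $j>t$. Thus $a_i\in X$. Similarly, if $b_j\not<a_{s+1}$, then $b_j$ is incomparable with $a_{s+1}$ or with a later element of $A$. This proves the claim.

Next we show that $X$ is connected. For $s<i<p$, let $b_j$ be the largest element incomparable with $a_i$. Then $b_j\parallel a_{i+1}$, since otherwise $\{a_1,\dots,a_i,b_1,\dots,b_j\}$ lies below its complement. So $a_{s+1},\dots,a_p$ lie in one component of the incomparability graph of $X$. Every other element of $X$ is incomparable with one of them.

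As $X$ is upward closed, its rungs are the rungs of $C$ whose lower end is not below $a_{s+1}$. A lost rung $a_i\lessdot b_j$ has $i\le s$ and therefore $j\le t$. A lost rung $b_j\lessdot a_i$ has $i\le s+1$ and, by (1), $j\le t-2$. By minimality of the weight, $X$ loses exactly the first rung. All remaining weights decrease by the same amount.

Reversing the order deletes the last rung instead. Repeating these two operations proves (2). ∎

In a frame, no element of $B$ is below an element of $A$. By Lemma 2(1), $b_1$ is therefore incomparable with all of $A$, and $a_p$ with all of $B$. The restriction on rungs gives integers $0\le s_0<p$ and $1<t_0\le q+1$ such that
$$a_i<b_j\iff i\le s_0\ \text{ or }\ j\ge t_0\qquad(i<p,\ j>1).\tag{1}$$

**Lemma 3.** Let $C$ be connected, of width two, and not a frame. Then $C$ contains $Z$ or $K$, and CPDFA($C$) is NP-hard.

*Proof.* Extend $<$ and $\parallel$ to triples by requiring them in every coordinate. Here a *polymorphism* is a map $f:C^3\to C$ that preserves both relations and satisfies $f(x,x,x)=x$. Applying $f$ to three solutions of a gadget gives a solution, so $f$ preserves every definable relation.

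In particular, $f$ induces a Boolean function $\bar f$ on the sides, which commutes with negation and has $\bar f(0,0,0)=0$. This function is determined by its *signature*
$$\big(\bar f(1,0,0),\ \bar f(0,1,0),\ \bar f(0,0,1)\big).$$
Polymorphisms are the solutions of a gadget with variable set $C^3$, so the set of signatures is expressible. The projections give $100$, $010$ and $001$. We show that no other signature occurs. The gadget then gives a reduction from the NP-complete problem 1-in-3-SAT [16].

Signature $000$ is the majority function, and $111$ is the minority function. Signature $110$ is $\mathrm{maj}(x,y,\neg z)$, in which case $f(x,y,f(x,y,z))$ induces majority. The signatures $101$ and $011$ are symmetric to it. It remains to exclude minority and majority.

*Minority.* Since $C$ is not a frame, it has a rung. By Lemma 2, restrict $f$ to a connected subposet with a single rung $a_s\lessdot b_t$. There no element of $B$ is below an element of $A$. However,
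$$(a_s,a_s,b_{t-1})<(a_{s+1},b_t,b_t),$$
and $f$ maps the first triple into $B$ and the second into $A$.

*Majority, when all rungs go from $A$ to $B$.* Some rung $a_s\lessdot b_t$ has $t\ge3$ and $s\le p-2$. By Lemma 2(1), the only relation between $\{a_s,a_{s+1},a_{s+2}\}$ and $\{b_{t-2},b_{t-1},b_t\}$ is $a_s<b_t$. These six elements form $K$. We have
$$x:=(b_{t-1},b_t,a_{s+2})\ \parallel\ (a_s,a_{s+1},b_{t-2})\ <\ (b_t,a_{s+2},b_{t-1})=:x'.$$
Both $f(x)$ and $f(x')$ lie in the chain $B$. Some element is below $f(x')$ but not below $f(x)$, so $f(x)<f(x')$. Now $x'$ is a cyclic shift of $x$. Shifting the whole display twice more yields $f(x)<f(x)$, a contradiction.

*Majority, when rungs go in both directions.* By Lemma 2, restrict $f$ to a connected subposet with exactly two rungs, $a_s\lessdot b_t$ and $b_u\lessdot a_v$. In it,
$$a_i<b_j\iff i\le s,\ j\ge t,\qquad\qquad b_j<a_i\iff j\le u,\ i\ge v.$$
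If $t\le u+1$ and $v\le s+1$, then $b_{t-1}<a_{s+1}$, contrary to Lemma 2(1). Exchanging the sides if necessary, assume $v\ge s+2$. Then $m=a_{s+1}$ is incomparable with all of $B$, and $a_s,b_1,m,b_q,a_v$ form $Z$.

Let $y=(a_s,m,b_{t-1})$. Since $y<(b_t,a_v,b_t)$, the element $f(y)\in A$ is below an element of $B$. Hence $f(y)\le a_s$, and everything incomparable with $f(y)$ lies in $\{b_1,\dots,b_{t-1}\}$.

If $t\ge u+2$, consider
$$y\ \parallel\ (b_{t-1},b_t,m)\ >\ (b_{t-2},a_s,a_s).$$
The image of the middle triple lies in $B$ and is above an element of $A$. It is thus at least $b_t$, a contradiction.

If $t\le u+1$, consider
$$y\ \parallel\ (b_{t-1},b_{u+1},m)\ \parallel\ (m,a_v,b_{u+1})\ >\ (a_s,b_u,b_u).$$
The image of the second triple is at most $b_{t-1}\le b_u$. The image of the third lies in $A$ and is above an element of $B$, so it is at least $a_v$. These two images are comparable, a contradiction.

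The copies of $K$ and $Z$ were found without reference to $f$, so both assertions hold. ∎

**Lemma 4.** Let $P$ have width two, and let all its big summands be frames. If $P$ is not tame, then it contains an obstruction and CPDFA($P$) is NP-hard.

*Proof.* Reversing the order preserves frames, the list of obstructions, and the complexity of the problem. We may therefore assume that one of the following occurs, with only small summands between those named.

- (a) There are big summands $C$ below $C'$, and $C$ is not a star.
- (b) There are three stars, $C_0$ below $C$ below $C'$.

Every big summand contains $T$, because its incomparability graph contains an induced path on three vertices. In a big frame that is not a star, $a_1,a_p,b_1,b_q$ form $\mathbf2+\mathbf2$ or $N$. So $P$ contains an obstruction.

*A switch.* Let $k$ be the number of two-element summands between $C$ and $C'$. Take the constraints
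$$z\in C',\qquad y_0<y_1<\dots<y_k<z,\qquad y_i\parallel y_i'\quad(0\le i\le k).$$
If $C'$ is a star, let its long side be true. Otherwise let its side $B'$ be true, and also require $y_k'$ to be below the top element of its side $A'$. Write $y=y_0$ and $y'=y_0'$. The switch has three properties.

**(S1)** *If $z$ is false, then $y$ and $y'$ lie in $C$ or below it.* First, $y_k\notin C'$. For a star, this holds because $z$ is minimal in $C'$. Otherwise, $y_k\in C'$ would put both $y_k$ and $y_k'$ in the chain $A'$. So if $y_0$ were above $C$, then $y_0,\dots,y_k$ would occupy $k+1$ different two-element summands between $C$ and $C'$.

**(S2)** *Every incomparable pair in $C$ is a possible value of $(y,y')$, for every $z\in C'$.* Put the pairs numbered $1,\dots,k$ in the two-element summands.

**(S3)** *Some solution has $z$ true and $y,y'$ above $C$.* Put the pairs numbered $0,\dots,k-1$ in the two-element summands. Let $y_k$ and $z$ be the first two elements of the true side of $C'$, and let $y_k'$ be the first element of the false side.

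*Case (a).* Let the side $A$ of $C$ be true. Add variables $x,x'\in C$ with $x<y$ and $x'<y'$. When $z$ is true, (S3) allows all values of $x$ and $x'$.

When $z$ is false, (S1) forces $y,y'\in C$. One of them lies in $A$, so $x$ or $x'$ is true. By (S2), we may take $(x,y,x',y')=(a_1,a_p,b_1,b_q)$, or exchange the primed and unprimed values. The gadget therefore expresses one of
$$z\vee x\vee x'\qquad\text{and}\qquad z\vee(x\ne x').$$
In both cases, making $x'$ false gives $z\vee x$. With negation we obtain $z\ne x$, so truth values can be copied between $C$ and $C'$, and all binary clauses are expressible. In the second case,
$$\exists u\,\big[(z\vee(x\neq u))\wedge(\neg u\vee x')\big]$$
is equivalent to $z\vee x\vee x'$. Hence 3-SAT reduces to CPDFA($P$).

*Case (b).* Let the long side of $C_0$ be true, and let $h$ be the number of summands between $C_0$ and $C$. Add variables $x,x'\in C_0$ and two chains
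$$x<w_0<\dots<w_h<y,\qquad x'<w_0'<\dots<w_h'<y'.$$
If $x$ is false, it is maximal in $C_0$, so $w_h$ lies in $C$ or above it. Suppose $x$, $x'$ and $z$ are all false. By (S1), $y$ and $y'$ are then incomparable non-minimal elements of $C$. A star has no such pair.

Conversely, let $c_1<c_2$ be the first two elements of the long side of $C$. For any $x$, its chain can be placed with $w_h=c_1$, and likewise for $x'$. By (S3), all assignments with $z$ true occur.

If $x$ is to be true, put $x$ and $w_0$ on the long side of $C_0$ and $w_1,\dots,w_h$ in the intermediate summands. Then $y$ can be the isolated element of $C$, while $y'=c_2$. By (S2), this works for all values of $x'$ and $z$. The case where $x'$ is true is symmetric.

The gadget thus expresses $x\vee x'\vee z$. Copying truth values as in case (a) gives a reduction from 3-SAT. ∎

**Theorem 1.** A poset is tame if and only if it contains no obstruction. If $P$ is not tame, then CPDFA($P$) is NP-complete.

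*Proof.* Membership in NP follows from Lemma 1. Suppose $P$ has width $k\ge3$, so that it contains the first obstruction. Read the edges of a graph as incomparability constraints. Since $P$ has an antichain of size $k$ and is a union of $k$ chains, this instance is solvable exactly when the graph is $k$-colorable. Lemmas 3 and 4 cover all other posets that are not tame.

It remains to show that a tame poset contains no obstruction. The antichain is excluded by the width.

A copy of $Z$ or $K$ is connected, so it would lie in a frame and inherit its sides. Each side of $Z$ has an element below an element of the other side, which is impossible in a frame. A copy of $K$ would consist of $a_i<a_{i'}<a_{i''}$ and $b_{j''}<b_{j'}<b_j$, with $a_i<b_j$ the only relation between the chains. By (1), we would also have $a_i<b_{j'}$ or $a_{i'}<b_j$.

In the other five obstructions, each summand must lie in a big summand of $P$ and meet both of its sides. Two of them cannot lie in the same frame, since an element of $B$ would then be below an element of $A$. So $P$ would have three big summands, or two of which one is not a star. ∎

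## 4 Algorithm Description

The algorithm first merges variables that are required to be equal, and rejects if the $<$-constraints contain a directed cycle. A variable $x$ is a *sink* if there is no constraint $x<y$, and a *source* if there is no constraint $y<x$.

The next step removes small summands from both ends of $P$. It is analogous to the removal of homogeneous sets in [2].

**Lemma 5.** If $L$ is an antichain with at most two elements, then solving instances over $P'\oplus L$ or $L\oplus P'$ reduces in polynomial time to solving a subinstance over $P'$.

*Proof.* By symmetry, consider $P'\oplus L$. Let $X$ be the union of those components of the graph of $\parallel$-constraints that are $|L|$-colorable and consist entirely of sinks. A solution can send only variables of $X$ into $L$, so it sends all others into $P'$.

Conversely, take a solution over $P'$ for the variables outside $X$, and extend it by properly coloring $X$ with $L$. There are no $<$-constraints within $X$. Every constraint joining $x\in X$ to $y\notin X$ has the form $y<x$, and so it holds. ∎

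In a frame, the side of a variable turns out to determine a best value for it.

**Lemma 6.** Instances over a frame can be solved in polynomial time.

*Proof.* We define two integers for each variable. If $x$ is a sink, let $\alpha(x)=p$. Otherwise, in topological order, let $\alpha(x)$ be the least positive integer such that

- $\alpha(x)>\alpha(y)$ for every constraint $y<x$; and
- $\alpha(x)>s_0$ if there is a constraint $x\parallel y$ with $y$ not a source.

If $x$ is a source, let $\beta(x)=1$. Otherwise, in reverse topological order, let $\beta(x)$ be the greatest integer at most $q$ such that

- $\beta(x)<\beta(y)$ for every constraint $x<y$; and
- $\beta(x)<t_0$ if there is a constraint $x\parallel y$ with $y$ not a sink.

Let $\varphi$ be a solution. We claim that
$$\begin{aligned}x\text{ not a sink},\ \varphi(x)=a_i&\implies\alpha(x)\le i<p,\\ x\text{ not a source},\ \varphi(x)=b_j&\implies\beta(x)\ge j>1.\end{aligned}\tag{2}$$
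In the first line, $i<p$ because $a_p$ is maximal. A constraint $y<x$ forces $\varphi(y)\in A$, so $\alpha(y)<i$ by induction. A constraint $x\parallel y$ with $y$ not a source forces $\varphi(y)\in B\setminus\{b_1\}$, so $i>s_0$ by (1). Hence $\alpha(x)\le i$. The second line is dual.

Put $\varphi'(x)=a_{\alpha(x)}$ if $\varphi(x)\in A$, and $\varphi'(x)=b_{\beta(x)}$ otherwise. We check that $\varphi'$ is a solution.

Consider a constraint $x<y$. If both values are in $A$, then $\alpha(x)<\alpha(y)$, by definition or, when $y$ is a sink, by (2). The case of $B$ is dual. In the remaining case, $\varphi(x)\in A$ and $\varphi(y)\in B$, and (2) gives $\varphi'(x)\le\varphi(x)<\varphi(y)\le\varphi'(y)$.

Consider a constraint $x\parallel y$, with $\varphi(x)\in A$ and $\varphi(y)\in B$. If $x$ is a sink or $y$ is a source, then $\varphi'(x)=a_p$ or $\varphi'(y)=b_1$, and the constraint holds. Otherwise $s_0<\alpha(x)<p$ and $1<\beta(y)<t_0$, so it holds by (1).

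We may therefore restrict each $x$ to the values $a_{\alpha(x)}$ and $b_{\beta(x)}$, discarding any whose index is out of range. Binary constraints on variables with at most two values form a 2-SAT instance. ∎

**Lemma 7.** Instances over $C\oplus L_1\oplus\dots\oplus L_h\oplus C'$, where $C,C'$ are stars and the $L_k$ are small summands, can be solved in polynomial time.

*Proof.* Let the long sides of $C$ and $C'$ have $p$ and $p'$ elements. Let $d(x)$ and $d'(x)$ count the variables on a longest $<$-path ending and starting at $x$, respectively.

We seek a level $\ell(x)\in\{0,\dots,h+1\}$ and two bits $\sigma(x),\sigma'(x)$ for each variable, subject to the following conditions.

1. For each constraint $x<y$ and each $1\le k\le h+1$, if $\ell(x)\ge k$ then $\ell(y)\ge\min(k+1,h+1)$.
2. For each constraint $x<y$, if $\ell(y)=0$ then $\sigma(x)=\sigma(y)=1$, and if $\ell(x)=h+1$ then $\sigma'(x)=\sigma'(y)=1$.
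3. For each constraint $x\parallel y$, we have $\ell(x)=\ell(y)$, $\sigma(x)\ne\sigma(y)$ and $\sigma'(x)\ne\sigma'(y)$. Moreover, $\ell(x)\ne k$ whenever $|L_k|=1$.
4. If $d(x)>p$ then $\ell(x)\ne0$, and if $d'(x)>p'$ then $\ell(x)\ne h+1$.

Encode levels by the propositions "$\ell(x)\ge k$", with the implications between consecutive thresholds. Every condition is then a conjunction of clauses with at most two literals. For instance, $\ell(x)\ne k$ says that $\ell(x)\ge k$ implies $\ell(x)\ge k+1$.

Given a solution, let $\ell(x)$ number the summand containing the value of $x$. Properly 2-color the incomparability graph of the poset, giving both long sides color 1. Let $\sigma(x)=\sigma'(x)$ be the color of the value of $x$. All four conditions hold.

Conversely, suppose the conditions hold. At level $0$, send $x$ to the $d(x)$-th element of the long side if $\sigma(x)=1$, and to the isolated element otherwise. At level $h+1$, do the same with $\sigma'$ and $d'$, counting from the top. These elements exist by condition 4. At any other level $k$, send $x$ into $L_k$, using $\sigma(x)$ to choose when $|L_k|=2$.

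Condition 3 gives the incomparabilities. For a constraint $x<y$, condition 1 says that $\ell(x)<\ell(y)$, or both levels are $0$, or both are $h+1$. In the last two cases, condition 2 puts both values on the long side, where $d$ or $d'$ orders them correctly. ∎

**Theorem 2.** If $P$ contains none of the eight obstructions, then a $P$-PDFA consistent with $S$ can be found, or shown not to exist, in time polynomial in $|P|$ and the size of $S$. Otherwise CPDFA($P$) is NP-complete.

*Proof.* By Theorem 1, it suffices to treat tame $P$. Apply Lemma 5 until no outer small summand remains. If no summand is left, the instance is solvable exactly when no variable is left. Otherwise Lemma 6 or Lemma 7 applies. Lemma 1 turns a solution into a PDFA. ∎

## 5 Identification in the limit

A consistent PDFA need not generalize, so we now turn to recovering the target. We use the model of Gold [9] and de la Higuera [8]. Fix $P$ and a set $E\subseteq\{0,1,\perp\}$ of available answers with $1\in E$. All samples in this section use answers from $E$.

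**Definition 5.** A *learner* is an algorithm that returns a consistent $P$-PDFA whenever its input sample has one. A sample $S_{\mathcal A}$ consistent with $\mathcal A$ is *characteristic* if the learner returns a PDFA equivalent to $\mathcal A$ on every sample that contains $S_{\mathcal A}$ and is consistent with $\mathcal A$.

The learner *identifies $P$-PDFAs in the limit* if each of them has a characteristic sample. It uses *polynomial data* if these samples can be chosen of size polynomial in the number of states.

We use Moore's bound [13]: if some word leads two states of an $n$-state machine to different outputs, then a word of length less than $n$ does.

**Theorem 3.** Suppose that $\perp\in E$ or that $P$ is a chain. Then $P$-PDFAs are identifiable from polynomial data. If $P$ is tame, the learner can also run in polynomial time. If $P$ is not tame, no learner runs in polynomial time unless $\mathsf P=\mathsf{NP}$.

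*Proof.* The learner combines Gold's state separation with a solver for instances, which is that of Section 4 when $P$ is tame. Call words $u,v$ *separated* if, for some $y$, the sample compares $uy$ and $vy$, in either order, with answer $1$ or $\perp$.

1. Start with the state set $R=\{\epsilon\}$.
2. While some $\delta(u,a)$ with $u\in R$ is undefined, take the least such $ua$ in length-lexicographic order. If some $r\in R$ is not separated from $ua$, set $\delta(u,a)=r$. Otherwise add $ua$ to $R$ and set $\delta(u,a)=ua$.
3. Replace each word of $S$ by the state it reaches, and solve the resulting instance on $R$. If the solver returns a surjective solution, output the automaton with this ranking.
4. Otherwise solve $S$ itself and output the PDFA of Lemma 1.

A word added to $R$ is separated from $\epsilon$, so it is a prefix of a sample word. Apart from the two calls to the solver, the running time is therefore polynomial. The output is consistent with $S$.

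We may assume that the target is minimal. Let it have $n$ states and ranking $\lambda$. Let $U$ be the prefix-closed set of least words reaching its states. Put the following in the characteristic sample:

- the comparison of every two words of $U$ that have different ranks;
- for all $u\in U$ and $v\in U\Sigma$ reaching different states, the comparison of $uy$ and $vy$ for one $y$ with $|y|<n$ and $\lambda(uy)\ne\lambda(vy)$.

These are $O(n^2)$ comparisons of words shorter than $2n$, and their answers lie in $E$.

In any consistent superset, such words $u$ and $v$ are separated exactly when they reach different states. By induction, when step 2 treats $ua$, the set $R$ consists of the words of $U$ that precede $ua$. Step 2 thus reconstructs the target's transitions, with $R=U$.

The instance in step 3 has the solution $\lambda$. Let $\mu$ be any solution. For each $o\in P$, choose $u_o\in U$ with $\lambda(u_o)=o$. The map $g(o)=\mu(u_o)$ preserves $<$ and $\parallel$, so it is an automorphism. For $u\in U$, the value $\mu(u)$ differs from $g(o)$ for every $o\ne\lambda(u)$. Hence $\mu=g\circ\lambda$, and the output is equivalent to the target.

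Finally, a polynomial-time learner decides CPDFA($P$): merge equal variables, run the learner for its time bound, and check the output. Theorem 1 gives the last assertion. ∎

We now withhold the answer $\perp$. A rank $y$ *dominates* a rank $x\ne y$ if every rank strictly above $x$ is strictly above $y$, and every rank strictly below $x$ is strictly below $y$. Borrowing a term from graph homomorphisms [4], we call $P$ *stiff* if no rank dominates another. Chains are stiff.

The next proof adapts Angluin's tell-tale sets [1]. It also uses the familiar observation, as in [8], that the union of the characteristic samples of two inequivalent targets cannot be consistent with both.

**Theorem 4.** Suppose that $\perp\notin E$.

1. If $P$ is a chain, then $P$-PDFAs are identifiable from polynomial time and data.
2. If $P$ is not a chain, and either $0\in E$ or $P$ is stiff, then they are identifiable in the limit. The optimal worst-case size of a characteristic sample for $n$-state targets is $2^{\Theta(n)}$, with no restriction on running time.
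3. If $E=\{1\}$ and $P$ is not stiff, then they are not identifiable in the limit.

*Proof.* Part 1 follows from Theorem 3. Write $P=\{o_0,\dots,o_{d-1}\}$ and let $\nu(u)=o_{|u|\bmod d}$.

*Upper bound in part 2.* For a $P$-PDFA $\mathcal B$ with $m$ states, let $S_{\mathcal B}$ contain all its comparisons with answers in $E$ between words of length at most $2m$. This sample has size $2^{O(m)}$.

On input $S$, the learner returns a smallest $\mathcal B$ that is consistent with $S$ and has $S_{\mathcal B}\subseteq S$. If there is none, it returns any consistent $P$-PDFA. The search is finite because $S_{\mathcal B}$ mentions a word of length $2m$. This is clear if $0\in E$. Otherwise it follows from stiffness, since a rank incomparable with all others would be dominated.

Let the target $\mathcal A$ have $n$ states and ranking $\lambda$, and let $S\supseteq S_{\mathcal A}$ be consistent with it. The output $\mathcal B$ has $m\le n$ states; call its ranking $\mu$. For each $o\in P$, choose $w_o$ with $|w_o|<m$ and $\mu(w_o)=o$, and put $g(o)=\lambda(w_o)$. Since $S_{\mathcal B}\subseteq S$, the map $g$ preserves $<$. We claim that
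$$|w|\le2n\ \text{ and }\ \lambda(w)=g(o)\implies\mu(w)=o.\tag{3}$$
If $0\in E$, this holds because $(w,w_o,0)\in S_{\mathcal A}$. Otherwise, let $o'>o$. Then $\lambda(w_{o'})>\lambda(w)$. This comparison lies in $S_{\mathcal A}$, so $o'>\mu(w)$. Likewise $o'<o$ implies $o'<\mu(w)$. Stiffness now gives $\mu(w)=o$.

Applying (3) to the words $w_{o'}$ shows that $g$ is injective. An order-preserving permutation of a finite poset is an automorphism. By (3), $\lambda=g\circ\mu$ on words of length at most $2n$. Moore's bound, applied to the disjoint union of the two machines, extends this to all words.

*Lower bound in part 2.* Fix a longest chain of $P$, and let $r$ send each element to the member of that chain with the same height. Then $r$ preserves $<$ and satisfies $r\circ r=r$. It is not surjective, because $P$ is not a chain. For $w\in\Sigma^k$ with $k\ge1$, define
$$\lambda_w(u)=\begin{cases}\nu(u)&\text{if $w$ is a prefix of $u$,}\\ r(\nu(u))&\text{otherwise.}\end{cases}$$
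A $P$-PDFA with $k+2d$ states computes $\lambda_w$. These PDFAs are pairwise inequivalent: the extensions of $w$ take $d$ ranks under $\lambda_w$, and fewer under any other $\lambda_{w'}$.

Let $S_w$ be a characteristic sample for $\lambda_w$, for an arbitrary learner. On words that do not begin with $w'$, we have $\lambda_{w'}=r\circ\lambda_w$. The map $r$ preserves the answers $0$ and $1$. So if $S_w$ mentions no word beginning with $w'$, it is consistent with $\lambda_{w'}$.

For $w\ne w'$, the union $S_w\cup S_{w'}$ cannot be consistent with both targets. Hence $S_w$ mentions an extension of $w'$, or $S_{w'}$ mentions an extension of $w$. By averaging, some $S_w$ mentions at least $(|\Sigma|^k-1)/2$ words.

*Part 3.* Let $y$ dominate $x$, and suppose that some learner identifies all $P$-PDFAs. Choose a word $w$ with $\nu(w)=y$ that does not occur in the characteristic sample $S_\nu$. Let $\mu$ agree with $\nu$, except that $\mu(w)=x$.

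The ranking $\mu$ is computed by a $P$-PDFA, is inequivalent to $\nu$, and is consistent with $S_\nu$. By domination, every strict preference of $\mu$ is a strict preference of $\nu$. So $S_\nu\cup S_\mu$ is consistent with both, a contradiction. ∎

## 6 Case Studies

The table applies Theorems 2–4. "Efficient" means identifiable from polynomial time and data.

| Preference graph | All three answers | No "incomparable" | Only "preferred" |
|---|---|---|---|
| Any chain | efficient | efficient | efficient |
| Garden diamond of [15] | efficient | exponential data | impossible |
| $\mathbf2+\mathbf2$ | efficient | exponential data | exponential data |
| $N$ | efficient | exponential data | impossible |
| $Z$ | NP-hard | exponential data | impossible |
| Pareto order on three yes/no goals | NP-hard | exponential data | exponential data |

**The garden.** The diamond has no big summand, so Lemma 5 alone fits it to any sample that admits a solution. Its two middle ranks dominate each other. A supervisor who reports only strict preferences therefore cannot teach all preferences of this shape.

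**Scores with a threshold.** Suppose behaviors have hidden scores in $\{1,\dots,k\}$. A lead of two points gives a strict preference, and adjacent scores are incomparable. The graph is $N$ for $k=4$ and $Z$ for $k=5$. Fitting is polynomial for $k\le4$ and NP-complete for $k\ge5$.

**Two criteria.** Consider Pareto dominance between one yes/no goal and one goal with $k\ge2$ grades. Removing the top and bottom leaves a connected poset with $p=q=k-1$ and rungs $a_i\lessdot b_{i+1}$ for $1\le i\le k-2$. This is a frame exactly when $k\le4$. Four grades can thus be learned efficiently, while five make fitting NP-complete.

## 7 Conclusions and Future Work

We have determined, for every finite preference graph, whether a learner can efficiently respect it and recover the goals. The boundary is given by eight posets with at most nine elements each. We have also shown that knowing the graph does not replace the answer "incomparable". For every graph other than a chain, that answer reduces the required data from at least exponential to polynomial.

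Our model requires every output to have the prescribed graph and to agree with every comparison. It remains open which tame graphs admit good approximation algorithms when a few answers are wrong, and how the classification changes when the learner may choose among several candidate graphs.
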